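# The Possible Boundaries of Linear Optimality in Linear Quadratic Gaussian Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Witsenhausen's counterexample, an algebraic curve separates the parameters for which linear control is optimal from the rest. We determine which regions of linear optimality occur in finite linear quadratic Gaussian teams with vector actions. Fix the information structure and let a strictly convex cost depend polynomially on parameters in a cube, with all data rational. We show that the resulting regions are exactly the effectively closed sets. Seven controllers, two stages, and one noisy signaling link suffice to realize each of them. One additional real coefficient yields every closed set, and linear optimality is undecidable along a single one-parameter family. We also give a team of three controllers, with two cost parameters and one observation parameter, whose region is not definable in any $o$-minimal expansion of the real field.

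## 1 Introduction

Witsenhausen's 1968 counterexample [1] raised the question of when a linear quadratic Gaussian (LQG) team has a linear optimal policy. Lu and Li [2] recently answered it for his scalar problem. They found that the nonlinear optimal encoders are not tame, while the boundary of linear optimality is an explicit algebraic curve. One may therefore hope that linear optimality has a finite criterion in every LQG team, however complicated the optimal policies are.

In this paper, we characterize all possible regions of linear optimality and conclude that no such criterion exists. We use the sequential model of Ho and Chu [3]. Let $\xi$ be a standard Gaussian vector. Finitely many controllers act in order, with finite-dimensional observations and actions

$$Y_i=H_i\xi+\sum_{j<i}B_{ij}U_j,\qquad U_i=\gamma_i(Y_i).$$

A policy $\gamma$ consists of Borel maps with square integrable actions. Up to terms that do not depend on the policy, its cost is

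$$J(\gamma)=\mathbb E\big[U^\top QU+2U^\top S\xi\big],\qquad Q\succ0. \tag{1}$$

Let $J^*$ and $J^{\rm lin}$ be the infima over all policies and over linear policies. *Linear optimality* means $J^*=J^{\rm lin}$. Affine policies give nothing more, since a mean $\bar U$ only adds $\bar U^\top Q\bar U$ to the cost.

A *cost family* has fixed rational matrices $H_i,B_{ij}$, and matrices $Q(t)\succ0$ and $S(t)$ whose entries are polynomials in $t\in[0,1]^d$ with rational coefficients. Its *region of linear optimality* is

$$\mathcal L=\{t\in[0,1]^d:J^*(t)=J^{\rm lin}(t)\}.$$

Witsenhausen's problem is a cost family on each rational rectangle of positive pairs $(k,\sigma)$. Indeed, take the controlled state as the first action. Then $Y_1=\xi_1$, $Y_2=U_1+\xi_2$, and the loss is $k^2(U_1-\sigma\xi_1)^2+(U_1-U_2)^2$.

### 1.1 Contributions

A set $\mathcal C\subseteq[0,1]^d$ is *effectively closed* if it is obtained from the cube by removing a computably enumerable collection of open boxes with rational corners. Examples are the Cantor set and a rescaled Mandelbrot set. Our main result (Theorem 1) is the equivalence

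$$\mathcal C\text{ is the region of linear optimality of a cost family}\iff\mathcal C\text{ is effectively closed}.$$

The realizing team is close to a static one. Six controllers observe only primitive variables. A seventh also observes one of their actions in independent Gaussian noise. The matrix $Q$ is constant and $S(t)$ is affine.

Consequently, for each $d$, a single family produces every closed subset of $[0,1]^d$ as one further real parameter varies (Corollary 1). There is also a one-parameter family for which no algorithm decides linear optimality at rational parameters (Corollary 2).

Tameness of the region fails much earlier. We give a team with three controllers and actions of dimension at most two (Theorem 2). It has two cost weights $K,k$ and an observation parameter $\sigma$. In the range $k^2>1/(\sigma^2+2)$, its boundary in the limit $K\to\infty$ is

$$k_c(\sigma)^2=\frac{(j+1)\,\sigma^{2j}}{(\sigma^2+2)^{j+1}},\qquad j=\lfloor\sigma^2/2\rfloor. \tag{2}$$

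This curve has infinitely many corners.

Both constructions use a Gaussian channel whose optimal encoder can be rotated at no cost. The rotation may depend on any variable that the encoder and decoder share (Lemma 2). A controller who sees that variable only in a mixture with the source can make a varying rotation strictly better than a constant one (Lemma 3). Further controllers impose polynomial equations on the rotation (Lemma 4). We choose the equations so that a profitable rotation oscillates at frequencies whose ratios solve a given Diophantine equation (Lemmas 5 and 6). Since penalties are finite, the main task is to show that no approximate solution can make a profit.

Our teams use vector actions, whose dimensions in Theorem 1 depend on the set. Their controllers share some primitive variables without noise, and their optimal linear policies are not unique. We make no claim about teams in which every observation has private noise.

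### 1.2 Related Work

Linear optimality holds for static teams [4], for partially nested teams [3], and for a class of nonclassical teams containing the Gaussian test channel [5]. The closest work to ours is that of Lu and Li [2]. From it we take the question of an exact boundary and the use of $o$-minimality [6]. Etesami and Touri [7] exclude a large class of closed forms for Witsenhausen's nonlinear optimal first controller. Those obstructions concern policies, whereas ours concerns the set of parameters on which linear control suffices.

A discrete version of Witsenhausen's problem is NP-complete [8]. Undecidability is known for partially observed control over an unbounded horizon [9], and uncomputability has been reported for Gaussian network capacity [10]. In Corollary 2 the horizon and all dimensions are fixed.

Several ingredients are borrowed. The optimality of uncoded Gaussian transmission is due to Goblick [11], and we derive it from a change of variables identity of the type used by Jarzynski [12]. Lemma 5 is a Gaussian form of the linearity test of Blum, Luby, and Rubinfeld [13]. Detecting integers by trigonometric functions goes back to Richardson [14]. Hatami and Norine [15] used Hilbert's tenth problem to prove undecidability of inequalities between graph densities.

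## 2 Necessary Condition

**Notational Convention.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The orthonormal Hermite polynomials are $h_0,h_1,\dots$. A square integrable function of a standard Gaussian vector $z$ is decomposed as

$$f(z)=\bar f+Gz+f^+(z),$$

where $f^+$ collects the Hermite degrees at least two. Constants $C,c>0$ and those in $O(\cdot)$ may change from line to line. They never depend on the policy, on the functions being estimated, or on $t$.

We first show that a failure of linear optimality always has a finite witness.

**Lemma 1.** *The region of linear optimality of every cost family is effectively closed.*

*Proof.* Let $\mathcal G$ be the countable class of policies built from the observations by rational affine combinations and finite maxima. Such functions are Lipschitz. They approximate compactly supported continuous functions uniformly, so they are dense in $L^2$ of the law of any observation.

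Given a policy, replace its components by such functions, starting from the last controller. Once the controllers after $i$ are Lipschitz, their actions depend continuously in $L^2$ on $U_i$. Each replacement can therefore be made with an arbitrarily small change of cost. Thus $J^*(t)=\inf_{\gamma\in\mathcal G}J_t(\gamma)$.

For a rational open box $B$, a rational $r$, and $\gamma\in\mathcal G$, consider the condition

$$J_t(\gamma)<r\le J^{\rm lin}(t)\qquad\text{for all }t\in\overline B\cap[0,1]^d. \tag{3}$$

The left side is a polynomial in $t$ with computable coefficients. Hence the first inequality, when true, can be verified in finite time. The cost of a linear policy is a rational polynomial in $t$ and the gains, so the second inequality is decidable by Tarski's theorem [16]. We can thus enumerate the boxes that satisfy (3) for some $r$ and $\gamma$. None of them meets $\mathcal L$.

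It remains to cover every $t\notin\mathcal L$, and for this it suffices that $J^{\rm lin}$ is continuous. Since $Q(t)$ is uniformly positive definite, a policy with nonpositive cost at any parameter has $\|U\|_2\le C$. The zero policy has cost zero, so we may restrict the infimum to policies obeying this bound. Their costs are Lipschitz in $t$ with a common constant, and hence so is $J^{\rm lin}$. ∎

## 3 Sufficient Condition

We begin with the signaling link. Split $\mathbb R^N$ into coordinate blocks. Let $A$ act on block $j$ as a scalar $\alpha_j\in[\frac12,1)$, with the $\alpha_j$ distinct, and put $\Sigma=(A^{-2}-I)^{1/2}$. Let $z,n$ be independent standard Gaussian vectors in $\mathbb R^N$. For an encoder $f$ and a decoder $g$ with square integrable outputs, define

$$Y=f(z)+n,\qquad \mathcal D=\mathbb E|AY|^2+\mathbb E|A^{-1}(z-g(Y))|^2-2N.$$

For a unit vector $p$ with blocks $p_j$, let

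$$\mathbb S_p=\{u\in\mathbb R^N:|u_j|=|p_j|\text{ for every block }j\}.$$

**Lemma 2.** *Write $f=\bar f+Gz+f^+$. Then $\mathcal D\ge|A\bar f|^2$ and*

$$\operatorname{dist}(\Sigma^{-1}Gp,\mathbb S_p)^2\le C\big(\mathcal D+\|f^+\|_2^2\big). \tag{4}$$

*Moreover, $\mathcal D=0$ if $f(z)=\Sigma Oz$, with $O$ block diagonal and orthogonal, and $g(Y)=\mathbb E[z\mid Y]$.*

*Proof.* The map $T(z,n)=(AY,A^{-1}(z-g(Y)))$ is a composition of two shears and a linear map of determinant $\pm1$. It is therefore a bijection preserving Lebesgue measure. With

$$\Delta=\tfrac12\big(|T(z,n)|^2-|z|^2-|n|^2\big),$$

a change of variables gives $\mathbb Ee^{-\Delta}=1$. By Jensen's inequality, $\mathcal D=2\mathbb E\Delta\ge0$. Centering $f$ and translating the argument of $g$ lowers $\mathcal D$ by exactly $|A\bar f|^2$, which proves the first claim.

For $f=\Sigma Oz$, the covariance of $Y$ is $I+\Sigma^2=A^{-2}$ and the error covariance is $A^2$. This proves the last claim.

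To prove (4), set $\delta^2=\mathcal D+\|f^+\|_2^2$. Since $|G|^2\le4(2N+\mathcal D)$, we may assume $\delta\le1$. We also center $f$ and take $g(Y)=\mathbb E[z\mid Y]$, since these changes only lower $\mathcal D$.

Let $M=\mathbb E[TT^\top]$. The argument above applies to $BT$ whenever $\det B=1$, so $\operatorname{tr}(BMB^\top)\ge2N$. Taking the infimum over $B$ gives $\det M\ge1$. The eigenvalues of $M$ thus satisfy

$$\sum_i(m_i-1-\log m_i)\le\delta^2,$$

and hence $M=I+O(\delta)$.

The first diagonal block of $M$ gives $\operatorname{Cov}Y=A^{-2}+O(\delta)$, so $GG^\top=\Sigma^2+O(\delta)$. The second block, compared with the best linear estimator, gives

$$A^2+O(\delta)=\operatorname{Cov}(z-g(Y))\preceq I-G^\top(\operatorname{Cov}Y)^{-1}G=I-G^\top A^2G+O(\delta).$$

The symmetric matrix $I-A^2-G^\top A^2G$ is therefore bounded below by $-C\delta I$. Its trace is $O(\delta)$ because $A^2\Sigma^2=I-A^2$. Hence the matrix itself is $O(\delta)$. Multiplying it on the left by $G$ yields

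$$A^2G-GA^2=O(\delta).$$

As the $\alpha_j$ are distinct, the off-diagonal blocks of $G$ are $O(\delta)$. The diagonal blocks of $\Sigma^{-1}G$ then have singular values $1+O(\delta)$, and (4) follows. ∎

**Consequences of Lemma 2.** Let $\Delta_-$ be the negative part of $\Delta$. We have $\mathbb E\Delta=\mathbb E[\Delta+e^{-\Delta}-1]\ge\frac12\mathbb E\Delta_-^2$, and so

$$\mathbb E|\Delta|\le\tfrac12\mathcal D+2\sqrt{\mathcal D}. \tag{5}$$

If the encoder and decoder share an independent variable $x$, the rotation $O$ may depend on $x$ at no cost. The next lemma makes such dependence valuable.

**Lemma 3.** *Let $x,\zeta,r$ be jointly Gaussian standard variables, with $x,\zeta$ independent, $\mathbb E[xr]=\rho$, and $\mathbb E[\zeta r]=\rho'$. For $W=\sum_jW_jh_j$ in $L^2$,*

$$\big\|\mathbb E[W(x)\zeta\mid r]\big\|_2^2=\rho'^2\sum_{j\ge0}(j+1)\rho^{2j}|W_j|^2.$$

*Proof.* We have

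$$\mathbb E\big[e^{ax+b\zeta-(a^2+b^2)/2}\mid r\big]=e^{(a\rho+b\rho')r-(a\rho+b\rho')^2/2}.$$

Comparing coefficients of $a^jb$ gives $\mathbb E[h_j(x)\zeta\mid r]=\sqrt{j+1}\,\rho^j\rho'h_{j+1}(r)$. Orthogonality completes the proof. ∎

**Consequences of Lemma 3.** Take $r=(4x+3\zeta)/5$ and identify $\mathbb R^2$ with $\mathbb C$. Define

$$\|W\|_*=\tfrac53\big\|\mathbb E[W(x)\zeta\mid r]\big\|_2\le\tfrac53\|W\|_2.$$

A constant has $\|W\|_*=|W|$. We call $\chi(x)=e^{i(\lambda x+\theta)}$ a *wave* of frequency $\lambda$. Its Hermite coefficients have squared moduli $e^{-\lambda^2}\lambda^{2j}/j!$, so

$$\|\chi\|_*^2=\big(1+\tfrac{16}{25}\lambda^2\big)e^{-9\lambda^2/25}. \tag{6}$$

This exceeds $1.14$ at $\lambda=1$. Also, $\|\chi\|_*>1.02$ forces $\lambda_-\le|\lambda|\le\lambda_+$ for absolute constants $0<\lambda_-<\lambda_+$.

We now describe the equations that a team can enforce.

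**Definition 1 (constraint system).** A *constraint system* has three groups $a=(a_1,a_2,a_3)$ of variables in $[-1,1]$. It is given by a polynomial map $q(a)$ with rational coefficients in which no monomial involves all three groups. The first group contains distinguished variables $\tau\in\mathbb R^d$, $W\in\mathbb R^2$, and $V\in\mathbb R$.

A *configuration* is a random vector $a=(a_1(x),a_2(y),a_3(x+y))$, where the three maps are Borel and $x,y$ are independent standard Gaussian variables. Its *defect* at $t$ is

$$\eta=\|q(a)\|_2+\|\tau-t\|_2.$$

**Lemma 4.** *Fix a constraint system and a constant $C_0$. There is a cost family with seven controllers, constant $Q$, and affine $S(t)$, whose only signaling link is one additive Gaussian noise channel. After adding a term independent of the policy, its cost has the following properties at every $t$.*

*(a) Each configuration with $\eta=0$ yields a policy of cost $\|V\|_2^2-\|W\|_*^2$. The policy is linear if the configuration is constant.*

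*(b) Each policy yields a configuration, which is constant if the policy is linear. The policy has nonnegative cost whenever this configuration satisfies*

$$1.01\,\|W\|_*\le\|V\|_2+C_0\eta. \tag{7}$$

*Proof.* We first rewrite the equations as membership in a product of spheres. For each nonconstant monomial $\mu$ within a single group, of degree at most $\max\{1,\deg q\}$, introduce two real variables $X_\mu,X'_\mu$. They form a vector $X=(X_1,X_2,X_3)$, divided by group. Let $q_j(X)$ list the following polynomials of degree at most two:

- all $X_{\mu\mu'}-X_\mu X_{\mu'}$ for which these variables exist;
- all $X_\mu^2+X_\mu'^2-1$;
- the components of $q$, with each monomial written as a product of at most two $X_\mu$;
- the zero polynomial.

Let $q_*=\sum_\mu(X_\mu^2+X_\mu'^2-1)$. For a large integer $M$, each $q_j+Mq_*$ has a positive definite quadratic part and is negative at the origin. Every positive rational is a sum of four rational squares. Completing squares and padding with zeros therefore gives

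$$q_j(X)+Mq_*(X)=|L_jX+b_j|^2-|p_j|^2,$$

where $L_j,b_j,p_j$ are rational, $L_j$ is injective, and $b_j,p_j$ have the same dimension.

Append a block with $L_jX+b_j=X_\tau-t$ and $p_j=0$. Append another with $L_j=0$ and $b_j=p_j$, chosen so that the full vector $p$ has rational length. Stack the blocks and divide by that length. We obtain a rational unit vector $p\in\mathbb R^N$ and a map $\Lambda_t(X)=LX+b(t)$, with $L$ injective and $b$ affine.

If $q(a)=0$ and $\tau=t$, then the lift $X_\mu=\mu(a)$, $X'_\mu=\sqrt{1-\mu(a)^2}$ satisfies $\Lambda_t(X)\in\mathbb S_p$. Conversely, given any $X$, let $X^\circ$ consist of the $X_\mu$ with $\deg\mu=1$, and let $a$ be $X^\circ$ clipped to $[-1,1]$. Then

$$|q(a)|+|\tau-t|+|X^\circ-a|\le C\delta,\qquad\delta=\operatorname{dist}(\Lambda_t(X),\mathbb S_p). \tag{8}$$

For $\delta\ge1$, this follows from $|X|\le C\delta$. For $\delta\le1$, the zero polynomial gives $q_*(X)=O(\delta)$, and then every $q_j(X)$ is $O(\delta)$. Hence $|X_\mu|\le1+C\delta$, and induction on the degree gives $X_\mu=\mu(a)+O(\delta)$. Together with the block for $X_\tau-t$, this proves (8).

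We next define the team. Choose distinct $\alpha_j$ of the form $(i^2-1)/(i^2+1)$ with integers $i\ge2$, so that $A$ and $\Sigma$ are rational. Let $x,y\in\mathbb R$ and $z,z',n\in\mathbb R^N$ be independent standard Gaussians, and put

$$\tilde z=\tfrac35z+\tfrac45z',\qquad\zeta=\langle p,\tilde z\rangle.$$

| Controller | Observation | Action |
|---|---|---|
| 1 | $(x,\zeta)$ | $U_1$, of the dimension of $X_1$ |
| 2 | $(y,\zeta)$ | $U_2$, of the dimension of $X_2$ |
| 3 | $(x+y,\zeta)$ | $U_3$, of the dimension of $X_3$ |
| 4 | $(x,y,z)$ | $f\in\mathbb R^N$ |
| 5 | $(x,y,\tilde z-\zeta p)$ | $v\in\mathbb R^N$ |
| 6 | $r=(4x+3\zeta)/5$ | $w\in\mathbb R^2$ |
| 7 | $(x,y,f+n)$ | $g\in\mathbb R^N$ |

In this proof, $U=(U_1,U_2,U_3)$. Let $U_W,U_V$ be its coordinates indexed by the monomials $W,V$, and let $F=\Sigma(LU+b(t)\zeta)$. Define

$$\begin{aligned}
\ell_1&=|A(f+n)|^2+|A^{-1}(z-g)|^2-2N,\\
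\ell_2&=\tfrac35\big(|f|^2+|F|^2+|v|^2\big)-2\langle f,F+v\rangle,\\
\ell_3&=U_V^2+|w|^2-\tfrac{10}3\langle w,U_W\rangle,
\end{aligned}$$

and set $J_t=\mathbb E[K(40\ell_1+\ell_2)+\ell_3]$ for a large integer $K$. We will twice use the inequality

$$2\langle f,F+v\rangle\le7|f|^2+\tfrac3{10}\big(|F|^2+|v|^2\big). \tag{9}$$

It shows that the part of $40\ell_1+\ell_2$ that is quadratic in the actions is at least

$$3|f|^2+40|g|^2+\tfrac3{10}\big(|\Sigma LU|^2+|v|^2\big).$$

Thus $Q\succ0$ for large $K$. By construction, $Q$ is constant and $S(t)$ is affine.

To prove (a), let $X$ be the lift of the configuration. Choose a block diagonal orthogonal $O(x,y)$ with $Op=\Lambda_t(X)$ almost surely. Householder reflections give a Borel choice. Set

$$U=X\zeta,\qquad f=\Sigma Oz,\qquad v=\Sigma O(\tilde z-\zeta p),\qquad w=\tfrac53\mathbb E[W(x)\zeta\mid r],$$

and let $g$ be the conditional mean of $z$. Lemma 2 gives $\mathbb E\ell_1=0$. Since $F+v=\Sigma O\tilde z$, we also have $\mathbb E\ell_2=0$. Finally, $\mathbb E\ell_3=\|V\|_2^2-\|W\|_*^2$. For a constant configuration, all seven maps are linear.

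To prove (b), fix a policy and condition on $(x,y)$. Expand

$$f=\bar f+Gz+f^+,\qquad U=\bar U+X\zeta+U^+,\qquad F+v=\bar F+\bar v+\tilde G\tilde z+F^++v^+.$$

The coefficients $X_1,X_2,X_3$ are functions of $x$, $y$, and $x+y$, respectively. They are constant for a linear policy. Clipping $X^\circ$ defines the configuration.

The actions $F$ and $v$ depend on the independent variables $\zeta$ and $\tilde z-\zeta p$. Hence their centered parts are orthogonal and $\tilde Gp=\Sigma\Lambda_t(X)$. Conditioning a function of $\tilde z$ on $z$ multiplies Hermite degree $j$ by $(3/5)^j$. Treating degree zero by (9), we get

$$\mathbb E[\ell_2\mid x,y]\ge-7|\bar f|^2+\tfrac3{10}|\bar F|^2+\tfrac35|G-\tilde G|^2+\tfrac6{25}\big(\|f^+\|_2^2+\|F^+\|_2^2\big).$$

The conditional mean of $\ell_1$ is $\mathcal D\ge|\bar f|^2/4$, so $40\mathcal D-7|\bar f|^2\ge12\mathcal D$. Since $\Sigma L$ is injective,

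$$\mathbb E[40\ell_1+\ell_2\mid x,y]\ge c\big(\mathcal D+\|f^+\|_2^2+|G-\tilde G|^2+|\bar U|^2+\|U^+\|_2^2\big).$$

By (4), the right side dominates a constant multiple of $\operatorname{dist}(\Lambda_t(X),\mathbb S_p)^2$. Put $\mathcal E=\mathbb E[40\ell_1+\ell_2]\ge0$. Applying (8) and averaging over $(x,y)$ gives

$$\eta+\|U_W-W\zeta\|_2+\|U_V-V\zeta\|_2\le C\sqrt{\mathcal E}.$$

Let $R=\frac53\|\mathbb E[U_W\mid r]\|_2$. Minimizing over $w$ gives $\mathbb E\ell_3\ge\|U_V\|_2^2-R^2$. If (7) holds, then $1.01R\le\|U_V\|_2+C\sqrt{\mathcal E}$. The factor $1.01$ absorbs the cross term on squaring, so

$$R^2\le\|U_V\|_2^2+C'\mathcal E.$$

The constant $C'$ does not depend on $K$. For $K\ge C'$, we conclude that $J_t\ge(K-C')\mathcal E\ge0$. ∎

It remains to encode arithmetic in a constraint system. The first step forces a function to be close to a wave, with an error independent of its frequency.

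**Lemma 5.** *Let $\psi,\psi',\psi''$ be Borel maps from $\mathbb R$ to the unit circle with*

$$\|\psi(x)\psi'(y)-\psi''(x+y)\|_2\le\eta.$$

*Then $\|\psi-\chi\|_2\le C\eta$ for some wave $\chi$, where $C$ is absolute.*

*Proof.* We may assume $\eta\le\frac14$. Then

$$\operatorname{Re}\mathbb E\big[\psi(x)\psi'(y)\overline{\psi''(x+y)}\,\mathbf 1_{\{|x+y|\le3\}}\big]\ge\tfrac12.$$

Let $\varphi$ be the standard Gaussian density. By Cauchy–Schwarz and Plancherel's theorem, the left side is at most

$$\sqrt6\,\|(\psi\varphi)*(\psi'\varphi)\|_{L^2(dx)}\le\sqrt6\,\|\varphi\|_{L^2(dx)}\sup_\lambda\big|\mathbb E[\psi'(y)e^{-i\lambda y}]\big|.$$

Hence the supremum exceeds $\frac13$. Multiplying all three functions by $e^{-i\lambda\,\cdot}$ preserves the hypothesis and the conclusion. We may therefore assume $|\mathbb E\psi'|\ge\frac13$.

Let $(a_j)$ and $(b_j)$ be the Hermite coefficients of $\psi$ and $\psi'$. In any function of $x+y$, the coefficient of $h_j(x)h_1(y)$ is $\sqrt{j+1}$ times that of $h_{j+1}(x)$. Thus, with $\beta=b_1/b_0$ and $|\beta|\le3$,

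$$\sum_{j\ge0}\Big|a_{j+1}-\frac{\beta a_j}{\sqrt{j+1}}\Big|^2\le C\eta^2.$$

Define a weighted shift on $\ell^2$ by $(Za)_0=0$ and $(Za)_{j+1}=a_j/\sqrt{j+1}$. Since $\|Z^j\|=1/\sqrt{j!}$, the inverse of $I-\beta Z$ is bounded uniformly for $|\beta|\le3$. It follows that $(a_j)$ is within $C\eta$ of $(a_0\beta^j/\sqrt{j!})$ in $\ell^2$.

The latter is the coefficient sequence of $a_0e^{\beta x-\beta^2/2}$. Write this function as $R(x)\chi(x)$, with $R\ge0$ and $\chi$ a wave. Since $|R-1|\le|\psi-R\chi|$, we have $|\psi-\chi|\le2|\psi-R\chi|$. ∎

The second step tests whether the ratio of two frequencies is an integer.

**Lemma 6.** *Let $\chi,\chi'$ be waves, where the frequency $\lambda$ of $\chi$ satisfies $\lambda_-\le|\lambda|\le\lambda_+$. Let $s,\nu,\delta$ be real with $0<|s|\le1$, $|\nu|\le1$, and $0<\delta\le1$. Suppose*

$$|s^2(\chi'-1)-s\nu(\chi-1)|\le2|\chi-1|^2+E(x),\qquad\|E\|_2\le\delta^3.$$

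*Then $\operatorname{dist}(\nu/s,\mathbb Z)\le C\delta/s^6$, where $C$ is absolute.*

*Proof.* We may assume that $\delta/s^6$ is smaller than a suitable constant. Put $\varrho=\nu/s$, and let $\lambda'$ be the frequency of $\chi'$. Choose consecutive zeros $x_0$ and $x_1=x_0+2\pi/|\lambda|$ of $\chi-1$ in $[0,4\pi/\lambda_-]$. Put $\omega_l=\chi'(x_l)$.

Write $[\,\cdot\,]$ for the root mean square over $u\in[-\delta,\delta]$. The Gaussian density is bounded below near both points, so $[E(x_l+u)]\le C\delta^2$. Also $\chi(x_l+u)-1=i\lambda u+O(\delta^2)$. Therefore

$$[\omega_le^{i\lambda'u}-1-i\varrho\lambda u]\le C\delta^2/s^2.$$

Even and odd functions are orthogonal, which gives

$$[\omega_l\cos\lambda'u-1]\le C\delta^2/s^2,\qquad[\omega_l\sin\lambda'u-\varrho\lambda u]\le C\delta^2/s^2. \tag{10}$$

The second bound implies

$$c\min\{1,|\lambda'|\delta\}\le[\sin\lambda'u]\le C\delta/s^2,$$

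so $|\lambda'|\le C/s^2$. The first bound in (10) then gives $|\omega_l-1|\le C\delta^2/s^4$. Returning to the second and using $|\sin b-b|\le|b|^3$, we find $|\lambda'-\varrho\lambda|\le C\delta/s^6$.

Finally, $e^{2\pi i\lambda'/|\lambda|}=\omega_1/\omega_0$ is within $C\delta^2/s^4$ of $1$. Thus $\lambda'/\lambda$ is within $C\delta^2/s^4$ of an integer, and the claim follows. ∎

We combine these lemmas with the Davis–Putnam–Robinson–Matiyasevich theorem [17]. It states that every computably enumerable subset of $\mathbb Z^{d+1}$ is a coordinate projection of the set of integer zeros of an integer polynomial.

**Theorem 1.** *A set $\mathcal C\subseteq[0,1]^d$ is the region of linear optimality of a cost family if and only if it is effectively closed. In that case, the family can be chosen with the following properties.*

1. *There are seven controllers with vector actions. Six observe only primitive variables. The seventh observes two primitive scalars and one controller's action in independent standard Gaussian noise.*
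2. *The matrix $Q$ is constant and $S(t)$ is affine.*
3. *For $t\in\mathcal C$, a linear policy attains $J^*(t)$.*

*Proof.* Necessity is Lemma 1. For sufficiency, enumerate the open boxes removed to form $\mathcal C$. Let $\mathcal A$ consist of the integer vectors $(n_0,\dots,n_d)$ with $n_0\ge1$ for which the cube

$$\{t\in\mathbb R^d:|n_0t_i-n_i|\le2,\ 1\le i\le d\} \tag{11}$$

lies in one of these boxes. This set is computably enumerable. It is therefore the projection of the integer zeros of an integer polynomial $P(n_0,\dots,n_l)$. Fix $D\ge\max\{1,\deg P\}$. Let $P^{\rm h}(s,\nu)=s^DP(\nu/s)$ be the homogenization, and put $m=3(D+6)$.

We define a constraint system. Unprimed, primed, and doubly primed variables belong to the first, second, and third group. The variables $\psi,\psi_j,\kappa_j,W$ and their primed versions are complex, with real and imaginary parts in $[-1,1]$. The others are real. For $0\le j\le l$ and $1\le i\le d$, the equations are

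$$s=s',\qquad\nu_j=\nu_j', \tag{12}$$

$$|\psi|^2=|\psi'|^2=|\psi''|^2=1,\qquad\psi\psi'=\psi'',\qquad\text{and the same for each }\psi_j, \tag{13}$$

$$s^2(\psi_j-1)-s\nu_j(\psi-1)=\kappa_j(\psi-1)^2, \tag{14}$$

$$P^{\rm h}(s,\nu)=0,\qquad\nu_0\tau_i-\nu_i=s\beta_i, \tag{15}$$

$$W=s^m\psi,\qquad V=1.05\,s^m. \tag{16}$$

We claim that a single constant $C_0$ gives (7) in two cases: for every constant configuration at every $t$, and for every configuration when $t\in\mathcal C$.

Fix a configuration of defect $\eta$. Since $x$ and $y$ are independent, (12) shows that $s$ and $\nu$ are within $\eta$ in $L^2$ of their means $\bar s$ and $\bar\nu$. The functions in (13) can be normalized to modulus one at an $L^2$ cost of at most $\eta$. Lemma 5 then gives waves $\chi,\chi_j$ within $C\eta$ of $\psi,\psi_j$.

All variables are bounded. Replacing $s,\nu,\tau,\psi,\psi_j$ by $\bar s,\bar\nu,t,\chi,\chi_j$ therefore leaves errors of $L^2$ norm $O(\eta)$ in (14)–(16). In particular,

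$$\|W\|_*\le|\bar s|^m\|\chi\|_*+C\eta,\qquad\|V\|_2\ge1.05|\bar s|^m-C\eta. \tag{17}$$

This proves (7) if $\|\chi\|_*\le1.02$. For a constant configuration, $\|W\|_*=\|W\|_2\le|\bar s|^m+C\eta$, and (7) again holds.

Now suppose $t\in\mathcal C$ and $\|\chi\|_*>1.02$. By (17), it suffices to show $|\bar s|^m\le C\eta$. Assume $\bar s\ne0$, and put $\delta=\varepsilon|\bar s|^{D+6}$ for a small constant $\varepsilon$ chosen below. Equation (14) gives the pointwise inequality of Lemma 6 for each $\chi_j$, with $\|E\|_2\le C_1\eta$.

Suppose that $C_1\eta\le\delta^3$. By Lemma 6, the vector $\varrho=\bar\nu/\bar s$ is within $C\varepsilon|\bar s|^D$ of an integer vector $n$. By (15),

$$|P(\varrho)|\le C\eta|\bar s|^{-D}\le C\varepsilon,\qquad|\varrho_0t_i-\varrho_i|\le1+C\eta/|\bar s|\le1+C\varepsilon.$$

The gradient of $P$ is $O(|\bar s|^{-D})$ between $\varrho$ and $n$. Hence $|P(n)|\le C\varepsilon$ and $|n_0t_i-n_i|\le1+C\varepsilon$. Choose $\varepsilon$ with $C\varepsilon<1$. Then $P(n)=0$, so $(n_0,\dots,n_d)\in\mathcal A$, and $t$ lies in the cube (11). This contradicts $t\in\mathcal C$. Thus $C_1\eta>\delta^3=\varepsilon^3|\bar s|^m$, and the claim is proved.

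Apply Lemma 4 with this $C_0$. By part (b), linear policies have nonnegative cost at every $t$, and all policies have nonnegative cost when $t\in\mathcal C$. For every $t$, we obtain a constant configuration of defect zero by setting $\tau=t$, all variables in (13) equal to $1$, and all others equal to $0$. By part (a), it gives a linear policy of cost zero. Hence $J^{\rm lin}\equiv0$, and this policy is globally optimal on $\mathcal C$.

Finally, let $t\notin\mathcal C$. For large $n_0$, the integers $n_i=\lfloor n_0t_i\rfloor$ give an element of $\mathcal A$. Extend it to a zero $n$ of $P$, and take

$$s=\frac1{2\max_j|n_j|},\qquad\nu=sn,\qquad\tau=t,\qquad\psi(x)=e^{ix},\qquad\psi_j(x)=e^{in_jx}.$$

Use the same constants and functions in the other groups. For $|u|=1$ and an integer $b$, summing a geometric series gives

$$|u^b-1-b(u-1)|\le b^2|u-1|^2.$$

So (14) can be solved with $|\kappa_j|\le1$, and (15) with $|\beta_i|\le1$. Define $W,V$ by (16). This configuration has defect zero. By (6) and Lemma 4(a), it gives a policy of cost

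$$s^{2m}\big(1.05^2-1.64\,e^{-0.36}\big)<0=J^{\rm lin}(t).$$

Hence $\mathcal L=\mathcal C$. ∎

If one real coefficient is allowed, closedness is the only restriction that remains.

**Corollary 1 (all closed sets).** *For each $d$, there is one cost family with seven controllers and parameters $(t,\theta)\in[0,1]^{d+1}$ such that every closed subset of $[0,1]^d$ equals $\{t:(t,\theta)\in\mathcal L\}$ for some real $\theta$.*

*Proof.* List the rational open boxes in $\mathbb R^d$ as $B_1,B_2,\dots$. Write points of the Cantor set in base three with digits $0$ and $2$. Let $\mathcal C$ consist of the pairs $(t,\theta)$ such that $\theta$ is in the Cantor set and $t\notin B_j$ whenever its $j$th digit is $2$. This set is effectively closed. Given a closed set, choose the $j$th digit to be $2$ exactly when $B_j$ misses it. Now apply Theorem 1. ∎

**Definition 2 (tameness).** Following [2, 6], we call a set or function *tame* if it is definable, with real parameters, in some $o$-minimal expansion of the ordered real field. In such an expansion, each definable subset of the line has finitely many connected components.

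**Corollary 2 (undecidability).** *There is a one-parameter cost family with seven controllers for which no algorithm decides whether a given rational $t$ belongs to $\mathcal L$. No sound, computably enumerable system of certificates establishes linear optimality at all rational points of $\mathcal L$. Neither $\mathcal L$ nor the optimal cost $t\mapsto J^*(t)$ is tame.*

*Proof.* For $j\ge1$, remove the interval $(\frac34 2^{-j},\frac54 2^{-j})$ from $[0,1]$ whenever the $j$th Turing machine halts, and apply Theorem 1. Then $2^{-j}\in\mathcal L$ exactly when that machine does not halt. The set of such $j$ is not computably enumerable, which proves the first two statements. The set $\mathcal L$ has infinitely many components, so it is not tame. Since $J^{\rm lin}$ is semialgebraic and $\mathcal L=\{J^*=J^{\rm lin}\}$, neither is $J^*$. ∎

## 4 Three Controllers

We now keep only the encoder, the decoder, and the controller of Lemma 3. Let $x,n'\in\mathbb R$ and $z,n\in\mathbb R^2$ be independent standard Gaussians. The actions are

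$$f=\gamma_1(x,z)\in\mathbb R^2,\qquad g=\gamma_2(x,f+n)\in\mathbb R^2,\qquad w=\gamma_3(\sigma x+z_1+n')\in\mathbb R.$$

Let $u=f_2-z_2$ be the displacement of the second coordinate. For $K\ge1$ and $k,\sigma>0$, the cost is

$$J=K\,\mathbb E\big[|f|^2+4|z-g|^2\big]+\mathbb E\big[k^2u^2+w^2-2wu\big]. \tag{18}$$

It is strictly convex in the actions because $K+k^2>1$. Conditional on $x$, the first expectation equals $6+2\mathcal D$, where $\mathcal D$ is defined with the single block $A=I/\sqrt2$.

No controller now penalizes the higher Hermite degrees of $f$. The next lemma shows that the channel alone controls them in a weaker norm.

**Lemma 7.** *Consider the channel of Lemma 2 with $N=2$ and $A=I/\sqrt2$. Let $u^{\rm lin}$ be the Hermite component of degree one of $u=f_2-z_2$. For $1<p<2$ and $\varepsilon>0$, there is $C=C(p,\varepsilon)$ such that*

$$\|u-u^{\rm lin}\|_p\le\varepsilon\|u\|_2+C\sqrt{\mathcal D}.$$

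*Proof.* Since $\|f\|_2^2\le6+2\mathcal D$, we may assume $\mathcal D\le1$. In the variables $z$ and $y=f(z)+n$,

$$\Delta(z,y)=\langle f(z),y\rangle-2\langle z,g(y)\rangle+|g(y)|^2-\tfrac14|y|^2+\tfrac12\big(|z|^2-|f(z)|^2\big).$$

The channel output has a positive continuous density, so $g$ is square integrable on the unit disc. Multiplying by $y_2$ and integrating gives

$$\int_{|y|\le1}y_2\Delta(z,y)\,dy=\frac\pi4\big(u(z)-\ell(z)\big)$$

for an affine function $\ell$.

On the event $E_R=\{|f(z)|\le R\}$, the conditional density of the output given $z$ is bounded below on the disc by a constant depending on $R$. By (5) and Markov's inequality,

$$\|(u-\ell)\mathbf 1_{E_R}\|_1\le C_R\sqrt{\mathcal D},\qquad\mathbb P(E_R^c)\le8/R^2. \tag{19}$$

The variable $\ell(z)$ is Gaussian, so $\mathbb P(|\ell|<c\|\ell\|_2)\le\frac14$ for an absolute $c>0$. Since $\mathbb P(E_4)\ge\frac12$, we have $\|\ell\|_2\le C\|\ell\mathbf 1_{E_4}\|_1$. Hence (19) gives

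$$\|u-\ell\|_2\le C\big(\|u\|_2+\sqrt{\mathcal D}\big),\qquad\|u-\ell\|_1\le C_R\sqrt{\mathcal D}+\frac3R\|u-\ell\|_2.$$

Interpolation gives $\|\cdot\|_p\le\theta\|\cdot\|_2+C_\theta\|\cdot\|_1$ for every $\theta>0$. Choosing first $\theta$ small and then $R$ large, we obtain

$$\|u-\ell\|_p\le\varepsilon'\|u\|_2+C\sqrt{\mathcal D}$$

for any prescribed $\varepsilon'>0$. The orthogonal projection onto affine functions is bounded on $L^p$, so $\|u^+\|_p\le C_p\|u-\ell\|_p$. Finally, $|\bar u|\le\sqrt{2\mathcal D}$ by Lemma 2. ∎

**Theorem 2.** *Fix $\sigma>0$ and $k>(\sigma^2+2)^{-1/2}$, and let $k_c$ be given by (2). For all sufficiently large $K$, linear optimality holds in the team (18) if $k>k_c(\sigma)$, and fails if $k<k_c(\sigma)$. Consequently, the set of triples $(K,k,\sigma)$ for which linear optimality holds is not tame.*

*Proof.* Let $r$ be the normalized observation of the third controller, and put

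$$\mu_j=\frac{(j+1)\sigma^{2j}}{(\sigma^2+2)^{j+1}}.$$

We have $\mu_j\ge\mu_{j-1}$ exactly when $\sigma^2\ge2j$, so $k_c^2=\max_j\mu_j$. With the optimal choice $w=\mathbb E[u\mid r]$,

$$J-6K=2K\,\mathbb E\mathcal D+k^2\|u\|_2^2-\|\mathbb E[u\mid r]\|_2^2. \tag{20}$$

The linear policy $f=z$, $g=(f+n)/2$, $w=0$ has cost $6K$.

For an arbitrary policy, condition on $x$ and write $u^{\rm lin}=W(x)z_1+W'(x)z_2$. The second term has conditional mean zero given $r$. Lemma 3 therefore gives

$$\|\mathbb E[u^{\rm lin}\mid r]\|_2^2=\sum_j\mu_jW_j^2\le k_c^2\|u\|_2^2.$$

Nelson's hypercontractivity theorem [18] states that conditional expectation between Gaussian variables of correlation $\rho$ is a contraction from $L^{1+\rho^2}$ to $L^2$. We apply it after conditioning on $\sigma x+z_1$, with $\rho^2=(\sigma^2+1)/(\sigma^2+2)$ and $p=1+\rho^2<2$. Using Lemma 7 for each $x$, we obtain

$$\|\mathbb E[u\mid r]\|_2\le k_c\|u\|_2+\|u-u^{\rm lin}\|_p\le(k_c+\varepsilon)\|u\|_2+C\sqrt{\mathbb E\mathcal D}.$$

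If $k>k_c$, take $\varepsilon<k-k_c$. The square of the right side is then at most $k^2\|u\|_2^2+C'\,\mathbb E\mathcal D$. Thus (20) is nonnegative for $2K\ge C'$, and linear optimality holds.

For a linear policy, $W$ is constant, so the same argument works with $\sqrt{\mu_0}$ in place of $k_c$. Since $k^2>\mu_0$, we have $J^{\rm lin}=6K$ for all large $K$.

If $k<k_c$, choose $j$ with $\mu_j>k^2$, and let $f$ rotate $z$ through the angle $\varepsilon h_j(x)$. With the conditional mean decoder, $\mathcal D=0$. Moreover, $u/\varepsilon\to h_j(x)z_1$ in $L^2$ as $\varepsilon\to0$. Hence

$$J-6K=\varepsilon^2\big(k^2-\mu_j+o(1)\big)<0$$

for small $\varepsilon$, and linear optimality fails.

Suppose the set of triples were tame. The value $k_c(\sigma)$ is the infimum of those $k>(\sigma^2+2)^{-1/2}$ for which linear optimality holds for all large $K$. So $k_c$ would be definable, and so would its set of points of nondifferentiability. But $\mu_j/\mu_{j-1}$ crosses $1$ with nonzero derivative at $\sigma^2=2j$. That set is therefore $\{\sqrt{2j}:j\ge1\}$, contradicting $o$-minimality. ∎

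## 5 Conclusions

The algebraic boundary of Witsenhausen's problem does not persist in larger teams. Three controllers can produce a region of linear optimality that is not tame. With seven controllers and a single noisy link, cost families produce every effectively closed set, and no cost family produces anything else. A complete algorithmic test for linear optimality must therefore restrict the class of teams.

We do not know the least number of controllers for which Theorem 1 holds. We also do not know whether linear optimality is decidable when every observation carries independent private noise.
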